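# A sharp multiplier growth condition for the global convergence of SQP with flexible penalty functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study line search sequential quadratic programming (SQP) with a flexible penalty function, without assuming that the problem functions or their first derivatives are bounded along the iterates. We assume that the objective is bounded below, that second derivatives are bounded where the objective and the infeasibility are, and that the constraint Jacobians have full row rank. The Hessian approximations are bounded and uniformly positive definite on the null spaces of the Jacobians. Suppose that, for bounded infeasibility, the least-squares multipliers and the squared norm of the Jacobian pseudoinverse grow no faster than a nondecreasing function $\omega$ of the objective gap. If $\int^\infty ds/\omega(s)=\infty$, then one change to the update of the penalty interval makes the optimality residual vanish, with an $O(\zeta^{-2})$ iteration bound for accuracy $\zeta$. If the integral is finite, there is a problem on which no choice of step-lengths approaches feasibility. We also analyse the original update on problems with an objective bounded below, globally bounded second derivatives and uniformly regular Jacobians. It is guaranteed to converge on this class if and only if its damping factor is at least $1/2$. The published value is $0.1$.

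*Keywords:* nonlinear programming; sequential quadratic programming; penalty functions; global convergence; Osgood condition.

## 1. Introduction

This paper concerns the hypotheses under which line search SQP methods can be guaranteed to find approximate first-order points of

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^t$ are twice continuously differentiable. Inequality constraints and rank-deficient Jacobians are taken up in Section 5.

Since the work of Han (1977) and Powell (1978), steps have commonly been judged by the penalty function

$$\phi_\pi(x)\triangleq f(x)+\pi h(x),\qquad h(x)\triangleq\|c(x)\|. \tag{1.2}$$

Curtis & Nocedal (2008) relaxed this test by accepting a step that reduces $\phi_\pi$ sufficiently for some $\pi$ in an interval. Their Theorem 3.11 shows that the first-order residual tends to zero. As usual, the central task is to bound the penalty parameter. This is delicate because of a feedback: a larger parameter permits a larger objective value, where the multipliers may be larger, which calls for a still larger parameter. Earlier work has dealt with the feedback in two ways.

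The first is to exclude it by assumption. Curtis & Nocedal suppose that $f$, $c$ and their first and second derivatives are bounded on a convex set containing the iterates, and that the Jacobians are uniformly regular. Similar hypotheses underlie the $O(\zeta^{-2})$ complexity bound of Curtis *et al.* (2024). Such hypotheses presuppose knowledge of the run. They cannot all hold on the whole of $\mathbb R^n$, since a bounded smooth function has arbitrarily small gradients.

The second is to derive the bounds from the problem. Solodov (2009) does so with a safeguard on infeasibility, for convex constraints with a bounded feasible set and a Slater point. Goyens & Grapiglia (2026) use a bounded level set of $f$ for a quadratic penalty method. Closest to our work is the smoothed exact penalty method of Zuo *et al.* (2026), which needs no compactness. They assume that $f$ is bounded below, that $\nabla f$ is globally Lipschitz, and that the Jacobian is bounded, Lipschitz and satisfies an error bound near the feasible set. They then bound a monotone penalty parameter by using the fact that $\nabla f$ grows at most like the square root of the objective gap. Their method takes the error-bound constants and a lower bound on $f$ as input. It also allows a convex regularizer and a convex set constraint, which we do not consider.

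We determine exactly how much growth can be tolerated. Let $G$, defined in (2.1), measure the least-squares multiplier and the Jacobian pseudoinverse. Under Assumption 3.2, whose content is summarized in the abstract, we prove the following.

1. Suppose that $G\le\beta(h)\,\omega(f-f_{\rm low})$ at the iterates, with $\beta$ and $\omega$ nondecreasing. A rescaled flexible penalty method converges if $\int^\infty ds/\omega(s)=\infty$ (Theorem 3.8). This integral condition is the one introduced by Osgood (1898) for differential equations. It admits linear and $s\log s$ growth, and the method uses no problem constants. For uniformly regular constraints with bounded second derivatives, it covers every $(L_0,L_1)$-smooth objective that is bounded below (Corollary 3.9).
2. For every $\omega$ with a finite integral, there is a problem in the corresponding class on which all step-length rules fail (Theorem 4.1). Thus no merit function or filter that only selects step-lengths along the SQP direction can be guaranteed under a weaker condition on $\omega$.
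3. The original method converges under a power growth condition determined by its damping factor $\tau$. The case of no growth recovers Theorem 3.11 of Curtis & Nocedal. If $f$ is bounded below, second derivatives are globally bounded and the Jacobian is uniformly regular, then convergence is guaranteed exactly when $\tau\ge1/2$. With the published parameters, the method can diverge for $f(x)=\frac12x^{\mathrm T}x$ (Theorems 3.8 and 4.2).

## 2. Flexible penalty functions

We begin with an informal account of the difficulty. A flexible penalty function with interval $[\pi^l,\pi^u]$ allows $f$ and $h$ to be exchanged at two different rates. One step may lower $f$ and raise $h$ at the rate $\pi^l$. The next may remove the new infeasibility while raising $f$ at a rate $\nu$ as large as $\pi^u$. Curtis & Nocedal respond by moving $\pi^l$ a fraction $\tau=0.1$ of the way towards $\nu$.

Repeated round trips of this kind can make $f$ grow like $(\pi^l)^{1/\tau}$. If the multipliers grow faster than $f^\tau$, then $\pi^u$ recedes faster than $\pi^l$ can follow, and the interval never closes.

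Our remedy is to multiply $\pi^l$ by the same factor as $\pi^u$ whenever the latter is raised. The ratio $\pi^u/\pi^l$ then never increases, and so the total gain from round trips is limited. The modification has no effect on a run in which $\pi^u$ keeps its initial value.

*Notation.* We write $\|\cdot\|$ for a fixed norm on $\mathbb R^t$, $\|\cdot\|_*$ for its dual, and $|\cdot|$ for the Euclidean and spectral norms. Let $g=\nabla f$ and let $A$ be the Jacobian of $c$. Where $A$ has full row rank, put $A^+=A^{\mathrm T}(AA^{\mathrm T})^{-1}$ and

$$y\triangleq-(A^+)^{\mathrm T}g,\qquad \kappa\triangleq\max_{\|z\|\le1}|A^+z|,\qquad G\triangleq\|y\|_*+\kappa^2(1+h). \tag{2.1}$$

Note that $\|y\|_*\le\kappa|g|$. A subscript $k$ indicates evaluation at $x_k$. The letter $C$ denotes constants independent of $k$, whose values may change between occurrences.

## 3. A line search SQP framework

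Given a symmetric matrix $W_k$, the step is computed from

$$\begin{bmatrix}W_k&A_k^{\mathrm T}\\A_k&0\end{bmatrix}\begin{bmatrix}d_k\\\delta_k\end{bmatrix}=-\begin{bmatrix}g_k+A_k^{\mathrm T}\lambda_k\\c_k\end{bmatrix}. \tag{3.1}$$

Let $\chi_k=0$ if $h_k=0$, and otherwise let

$$\chi_k\triangleq\frac{g_k^{\mathrm T}d_k+\frac12\max\{d_k^{\mathrm T}W_kd_k,0\}}{(1-\sigma)h_k}. \tag{3.2}$$

The upper parameter is updated by

$$\pi_k^u\leftarrow\begin{cases}\pi_{k-1}^u&\text{if }\pi^u_{k-1}\ge\chi_k,\\ \chi_k+\varepsilon&\text{otherwise.}\end{cases} \tag{3.3}$$

The line search uses the interval $[\hat\pi_k,\pi_k^u]$, whose lower end is given throughout the run by either the *plain* or the *scaled* rule:

$$\text{(P)}\quad\hat\pi_k=\pi_k^l,\qquad\qquad\text{(S)}\quad\hat\pi_k=\pi_k^l\,\pi_k^u/\pi_{k-1}^u.$$

With $\pi_k^m=\max\{\hat\pi_k,\chi_k\}$ and $\Delta_k=\pi_k^mh_k-g_k^{\mathrm T}d_k$, the Armijo condition reads

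$$\phi_\pi(x_k+\alpha d_k)\le\phi_\pi(x_k)-\eta\alpha\Delta_k. \tag{3.4}$$

If the accepted step violates (3.4) for $\pi=\hat\pi_k$, we set

$$\pi_{k+1}^l\leftarrow\min\bigl\{\pi_k^u,\ \hat\pi_k+\max\{\tau(\nu_k-\hat\pi_k),\varepsilon^l\}\bigr\},\qquad\nu_k=\frac{f_{k+1}-f_k}{h_k-h_{k+1}}. \tag{3.5}$$

**Algorithm 3.1** (Line search SQP with a flexible penalty function)

Choose $x_0$, $\lambda_0$, $0<\pi_0^l\le\pi_{-1}^u$, $\varepsilon,\varepsilon^l>0$, $\eta,\sigma\in(0,1)$, $\tau\in(0,1]$ and $R\in(h_0,\infty]$. For $k=0,1,2,\dots$:

1. Solve (3.1), and compute $\chi_k$, $\pi_k^u$, $\hat\pi_k$, $\pi_k^m$ and $\Delta_k$.
2. Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that $h(x_k+\alpha d_k)<R$ and (3.4) holds for some $\pi\in[\hat\pi_k,\pi_k^u]$.
3. Set $(x_{k+1},\lambda_{k+1})\leftarrow(x_k,\lambda_k)+\alpha_k(d_k,\delta_k)$.
4. If (3.4) holds for $\alpha=\alpha_k$ and $\pi=\hat\pi_k$, set $\pi_{k+1}^l\leftarrow\hat\pi_k$. Otherwise use (3.5).

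The method of Curtis & Nocedal is rule (P) with $\tau=0.1$ and $R=\infty$. A finite $R$ is optional and serves to localize the assumptions. Safeguards of this kind are used by Fletcher & Leyffer (2002) and Solodov (2009). Under either rule, $\pi_k^l\le\hat\pi_k\le\pi_{k+1}^l\le\pi_k^u$.

### 3.1 Global analysis

Let $\Omega$ be any set containing the segments $[x_k,x_k+d_k]$, for example $\Omega=\mathbb R^n$. Define $T=\{x\in\Omega:h(x)<R\}$.

**Assumption 3.2**

(a) $F\triangleq f-f_{\rm low}\ge0$ on $T$ for some constant $f_{\rm low}$. For each $B>0$, the second derivatives of $f$ and $c$ are bounded on $T_B\triangleq\{x\in T:F(x)<B,\ h(x)<B\}$.

(b) Each $A_k$ has full row rank.

(c) $|W_k|\le M$ for all $k$.

(d) There is $\mu>0$ such that $u^{\mathrm T}W_ku\ge\mu|u|^2$ whenever $A_ku=0$.

We take $M\ge\max\{1,\mu\}$. The assumption is in force throughout this subsection, and it will be combined with one of three conditions.

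**(G1)** There are continuous nondecreasing functions $\beta,\omega:[0,\infty)\to[1,\infty)$ such that, for all $k$,

$$G_k\le\beta(h_k)\,\omega(F_k),\qquad\text{and}\qquad\int_0^\infty\frac{ds}{\omega(s)}=\infty.$$

**(G2)** $G_k\le C(1+F_k^p+h_k^q)$ for all $k$, where $p,q\ge0$, $p<\tau$ and $(1-\tau)q<\tau$.

**(G3)** On all of $\mathbb R^n$, $f\ge f_{\rm low}$, $A$ has full row rank, and $\kappa$ and the second derivatives of $f$ and $c$ are bounded.

The hypotheses of Curtis & Nocedal imply Assumption 3.2 and (G2) with $p=q=0$. Here we understand their set $\Omega$ to contain the trial points, as their line search analysis requires.

Our first lemma uses their decomposition of the step, with the dependence on $G_k$ made explicit.

**Lemma 3.3** Let $K=M^2/(\mu(1-\sigma))$. For all $k$,

$$\chi_k\le KG_k,\qquad\sigma\pi_k^mh_k\le\Delta_k,\qquad|d_k|^2\le\Bigl(\frac4\mu+\frac{8M^2\kappa_k^2h_k}{\mu^2\sigma\pi_k^m}\Bigr)\Delta_k. \tag{3.6}$$

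*Proof.* Drop the index and write $d=u+v$, with $v=-A^+c$ and $Au=0$. Then $u\perp v$, $|v|\le\kappa h$ and $g^{\mathrm T}v=y^{\mathrm T}c\le\|y\|_*h$.

The step $d$ minimizes $g^{\mathrm T}d+\frac12d^{\mathrm T}Wd$ subject to $Ad=-c$. If $d^{\mathrm T}Wd\ge0$, the numerator in (3.2) is therefore at most $g^{\mathrm T}v+\frac12M|v|^2$. Otherwise the numerator is $g^{\mathrm T}v+g^{\mathrm T}u$, and (3.1) gives

$$g^{\mathrm T}u=-u^{\mathrm T}Wu-u^{\mathrm T}Wv\le M^2|v|^2/(4\mu).$$

In both cases $\chi\le KG$.

Next,

$$\Delta\ge\tfrac12\max\{d^{\mathrm T}Wd,0\}+\sigma\pi^mh.$$

For $h>0$ this follows from $\pi^m\ge\chi$, and for $h=0$ it follows from $\Delta=d^{\mathrm T}Wd\ge0$. Finally,

$$d^{\mathrm T}Wd\ge\mu|u|^2-2M|u||v|-M|v|^2\ge\frac\mu2|d|^2-\frac{4M^2}{\mu}|v|^2.$$

The last two displays and $|v|^2\le\kappa^2h^2$ give the remaining claims. □

Thus $\Delta_k>0$ unless $d_k=0$, in which case $\alpha_k=1$. Since $c(x_k+\alpha d_k)=(1-\alpha)c_k+O(\alpha^2)$, the directional derivative of $\phi_{\pi_k^m}$ along $d_k$ is $-\Delta_k$. Hence every line search terminates.

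We next bound what one step can gain from the flexibility. Define

$$\Phi_k\triangleq F_k+\pi_k^lh_k,\qquad r_k\triangleq\pi_{k+1}^l/\hat\pi_k\ge1.$$

**Lemma 3.4** If $h_{k+1}\ge h_k$, then the accepted step satisfies (3.4) for $\pi=\hat\pi_k$, and $r_k=1$. If $h_{k+1}<h_k$, then

$$f_{k+1}-f_k\le\hat\pi_k\Bigl(1+\frac{r_k-1}{\tau}\Bigr)(h_k-h_{k+1}). \tag{3.7}$$

In either case,

$$\Phi_{k+1}\le r_k^{1/\tau}(F_k+\hat\pi_kh_k). \tag{3.8}$$

*Proof.* If $h_{k+1}\ge h_k$, then $\phi_\pi(x_{k+1})-\phi_\pi(x_k)$ is nondecreasing in $\pi$. This gives the first claim and (3.8).

Suppose that $h_{k+1}<h_k$. If (3.4) holds at $\hat\pi_k$, then (3.7) is immediate. Otherwise, acceptance of the step implies $\nu_k\le\pi_k^u$. Then (3.5) gives $\pi_{k+1}^l-\hat\pi_k\ge\tau(\nu_k-\hat\pi_k)$, which is (3.7).

Put $\tilde\pi=\hat\pi_k(1+(r_k-1)/\tau)$, so that $\tilde\pi\ge\pi_{k+1}^l$. By (3.7),

$$\Phi_{k+1}\le F_{k+1}+\tilde\pi h_{k+1}\le F_k+\tilde\pi h_k\le(\tilde\pi/\hat\pi_k)(F_k+\hat\pi_kh_k).$$

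Bernoulli's inequality gives $\tilde\pi/\hat\pi_k\le r_k^{1/\tau}$. □

The next two lemmas establish that, for some $B\ge1$,

$$\max\{\pi_k^u,F_k,h_k,G_k\}\le B\qquad\text{for all }k. \tag{3.9}$$

The first starts from the shifted and normalized penalty function $F/\pi+h$, a familiar device for monotone updates (e.g. see Burke *et al.*, 2020). We weight it by a power of $\pi^u/\pi^l$ and keep track of how much it falls when $\pi^u$ rises.

**Lemma 3.5** Under rule (S) and (G1), the bound (3.9) holds.

*Proof.* Define

$$Q_k=\frac{\pi_{k-1}^u}{\pi_k^l}\ge1,\qquad V_k=Q_k^{1/\tau-1}\Bigl(\frac{F_k}{\pi_k^l}+h_k\Bigr),\qquad e_k=\frac1{\pi_{k-1}^u}-\frac1{\pi_k^u}\ge0.$$

Rule (S) gives $Q_{k+1}=Q_k/r_k$ and $1/\pi_k^l-1/\hat\pi_k=Q_ke_k$. Dividing (3.8) by $\pi_{k+1}^l=r_k\hat\pi_k$, we obtain

$$V_{k+1}\le Q_k^{1/\tau-1}\Bigl(\frac{F_k}{\hat\pi_k}+h_k\Bigr)=V_k-Q_k^{1/\tau}F_ke_k\le V_k-F_ke_k.$$

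Consequently,

$$F_k/\pi_k^l+h_k\le V_0\quad\text{for all }k,\qquad\sum_kF_ke_k\le V_0. \tag{3.10}$$

Let $K_1=\max\{\pi_{-1}^u,K\beta(V_0)+\varepsilon\}$. By (3.3), Lemma 3.3 and (G1), $e_k>0$ implies $\pi_k^u\le K_1\omega(F_k)$. We claim that, for all $N\ge0$ and $s\ge0$,

$$\sum_{k\le N:\,F_k>s}e_k\ \ge\ \frac1{K_1\omega(s)}-\frac1{\pi_N^u}. \tag{3.11}$$

This is trivial if $\pi_N^u\le K_1\omega(s)$. Otherwise, let $j\ge0$ be the first index with $\pi_j^u>K_1\omega(s)$. Every $k\in[j,N]$ with $e_k>0$ has $\omega(F_k)>\omega(s)$, and hence $F_k>s$. The sum in (3.11) is therefore at least $1/\pi_{j-1}^u-1/\pi_N^u$, which proves the claim.

By (G1), there is a finite $S$ with

$$\int_0^S\frac{ds}{\omega(s)}=K_1(V_0+1).$$

Integrate (3.11) over $[0,S]$. The left-hand side gives at most $\sum_kF_ke_k\le V_0$, so

$$V_0\ge V_0+1-S/\pi_N^u.$$

Thus $\pi_N^u\le S$ for all $N$. Now (3.10) gives $F_k\le SV_0$ and $h_k\le V_0$, and (G1) bounds $G_k$. □

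**Lemma 3.6** Under rule (P), the bound (3.9) holds if (G2) holds, or if (G3) holds and $\tau\ge1/2$.

*Proof.* Write $P_k=\pi_k^l$, a nondecreasing sequence. By (3.8),

$$F_k\le CP_k^{1/\tau},\qquad h_k\le CP_k^{1/\tau-1}. \tag{3.12}$$

It suffices to prove that $G_k\le C(1+P_k^\theta)$ for some $\theta\in[0,1)$. Indeed, (3.3), Lemma 3.3 and $P_k\le\pi_k^u$ then give $\pi_k^u\le C(1+(\pi_k^u)^\theta)$. This bounds $\pi_k^u$, and hence $F_k$, $h_k$ and $G_k$. Under (G2), the required estimate follows directly from (3.12).

Now assume (G3) and $\tau\ge1/2$, and let $L>0$ bound $|\nabla^2f|$. Then $|g|^2\le2LF$, so

$$G\le C(1+\sqrt F+h). \tag{3.13}$$

At $\tau=1/2$, (3.12) yields only $\theta=1$. We improve the exponent by using the margin in the Armijo condition.

By (3.12), $h_k\le CP_k\le C\pi_k^m$, so Lemma 3.3 gives $|d_k|^2\le C\Delta_k$. Since $-g_k^{\mathrm T}d_k\le\Delta_k$, there is $C_1\ge1$ with

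$$f_k-f_{k+1}\le-\alpha_kg_k^{\mathrm T}d_k+\tfrac12L\alpha_k^2|d_k|^2\le C_1\alpha_k\Delta_k.$$

Put $b=(1-\eta/C_1)^{-1}>1$ and $\Psi_k=F_k+bP_kh_k$. If $h_{k+1}\ge h_k$, then Lemma 3.4 gives $P_{k+1}=P_k$ and

$$P_k(h_{k+1}-h_k)\le f_k-f_{k+1}-\eta\alpha_k\Delta_k\le(f_k-f_{k+1})/b.$$

Hence $\Psi_{k+1}\le\Psi_k$. If $h_{k+1}<h_k$, then (3.7) and $\tau\ge1/2$ give

$$\Psi_{k+1}\le F_k+\max\{br_k,2r_k-1\}P_kh_k\le\max\{r_k,(2r_k-1)/b\}\,\Psi_k.$$

On $[(1+b)/2,\infty)$, the function $\log(2r-1)/\log r$ is continuous, lies in $(1,2)$ and tends to $1$ at infinity. Its supremum $q$ on this interval is therefore less than $2$. For smaller $r$ we have $(2r-1)/b\le1$. Thus $\max\{r,(2r-1)/b\}\le r^q$ for all $r\ge1$.

It follows that $\Psi_k\le CP_k^q$. Since $q-1\le q/2$, (3.13) gives the required estimate with $\theta=q/2$. □

It remains to pass from (3.9) to convergence. The sets $T_B$ need not be convex, and $g_k$ and $A_k$ have not been bounded, so the line search requires some care.

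**Lemma 3.7** If (3.9) holds, then $\sum_k\min\{1,|d_k|^2+h_k\}\le C$.

*Proof.* Lemma 3.3 and $\pi_k^m\ge\pi_0^l$ give a constant $\gamma$ with

$$|d_k|^2+h_k\le\gamma\Delta_k. \tag{3.14}$$

Let $B'=1+(B+B^2)\max\{1,1/\pi_0^l\}$. The open set $U=\{x:F(x)<B',\ h(x)<\min\{B',R\}\}$ contains the iterates, and $U\cap\Omega=T_{B'}$. By Assumption 3.2(a), there is $L>0$ such that

$$\begin{aligned}f(x_k+\alpha d_k)&\le f_k+\alpha g_k^{\mathrm T}d_k+\tfrac12L\alpha^2|d_k|^2,\\h(x_k+\alpha d_k)&\le(1-\alpha)h_k+\tfrac12L\alpha^2|d_k|^2\end{aligned} \tag{3.15}$$

whenever $\alpha\le1$ and $x_k+sd_k\in U$ for all $s\in[0,\alpha)$. Define

$$\alpha_*=\min\Bigl\{1,\frac{2(1-\eta)}{(1+B)L\gamma}\Bigr\},\qquad\hat\alpha_k=\min\Bigl\{\alpha_*,\frac R{L|d_k|^2}\Bigr\},$$

where the last quotient is infinite if $R=\infty$ or $d_k=0$.

Suppose that $\alpha\le\hat\alpha_k$ and that (3.15) holds. Then $h(x_k+\alpha d_k)<R$, and (3.14) shows that (3.4) holds for $\pi=\pi_k^m$. At this point $F\ge0$ and $F+\pi_k^mh\le B+B^2$, so the point lies in $U$. The segment therefore cannot first leave $U$ at any $\alpha\le\hat\alpha_k$, and all such $\alpha$ are acceptable. Hence $\alpha_k\ge\hat\alpha_k/2$, and

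$$\alpha_k\Delta_k\ge\frac1{2\gamma}\min\bigl\{\alpha_*(|d_k|^2+h_k),\,R/L\bigr\}. \tag{3.16}$$

Let $J$ be the set of iterations at which $\pi^u$ increases or (3.5) is used. There are at most $B/\varepsilon$ of the first kind. Each of the second kind either raises $\pi^l$ by at least $\varepsilon^l$ or closes the interval. After the interval closes, (3.5) is not used again until $\pi^u$ increases. Thus $|J|\le1+2B/\varepsilon+B/\varepsilon^l$.

For $k\notin J$ we have $\Phi_{k+1}\le\Phi_k-\eta\alpha_k\Delta_k$, and always $0\le\Phi_k\le B+B^2$. Therefore

$$\eta\sum_{k\notin J}\alpha_k\Delta_k\le(|J|+1)(B+B^2).$$

Together with (3.16) and the bound on $|J|$, this proves the lemma. □

We can now state the main result.

**Theorem 3.8** Suppose that Assumption 3.2 holds and that Algorithm 3.1 is run in one of the following settings:

(i) rule (S), with any $\tau\in(0,1]$, under (G1);

(ii) rule (P), under (G2);

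(iii) rule (P), with $\tau\ge1/2$, under (G3).

Then $\{\pi_k^u\}$, $\{f_k\}$ and $\{\lambda_k\}$ are bounded, and

$$\sum_{k=0}^\infty\bigl(|g_k+A_k^{\mathrm T}\lambda_k|^2+\|c_k\|\bigr)<\infty.$$

In particular, the first-order residual tends to zero. Moreover, for every $\zeta\in(0,1]$, at most $C\zeta^{-2}$ iterations have $|g_k+A_k^{\mathrm T}y_k|>\zeta$ or $\|c_k\|>\zeta^2$. The constant $C$ depends only on $F_0$, $h_0$, the algorithmic parameters, and the bounds and functions in the hypotheses.

*Proof.* Lemmas 3.5 and 3.6 give (3.9), so Lemma 3.7 applies. The constants in these lemmas depend only on the stated quantities.

The vector $g_k+A_k^{\mathrm T}y_k$ is the projection of $g_k$ onto the null space of $A_k$. By (3.1), its norm is at most $M|d_k|$. The iteration bound now follows from Lemma 3.7, which also gives $\sum_k(|d_k|^2+h_k)<\infty$.

Next, $\lambda_k+\delta_k=y_k-(A_k^+)^{\mathrm T}W_kd_k$ is bounded, because $G_k$ and $d_k$ are. Since $\lambda_{k+1}$ is a convex combination of $\lambda_k$ and $\lambda_k+\delta_k$, the multipliers are bounded.

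For large $k$ we have $\alpha_k\ge\alpha_*/2$. Also $g_k^{\mathrm T}d_k\le Bh_k$, $h_k\to0$ and $d_k\to0$. So for large $k$, (3.15) excludes a first exit from $U$ anywhere on $[x_k,x_k+d_k]$. The second derivatives are thus uniformly bounded on these segments. With $z_k=g_k+A_k^{\mathrm T}\lambda_k$, (3.1) gives

$$z_{k+1}=(1-\alpha_k)z_k-\alpha_kW_kd_k+(g_{k+1}-g_k)+(A_{k+1}-A_k)^{\mathrm T}\lambda_{k+1}.$$

Hence $|z_{k+1}|\le(1-\alpha_*/2)|z_k|+C|d_k|$ for large $k$. Square summability of $\{d_k\}$ then implies that of $\{z_k\}$. □

The hypotheses on $f$ and $c$ can be verified before the algorithm is run. Part (a) below uses the smoothness class of Zhang *et al.* (2020). In part (b), $f$ is assumed to be bounded below only on the feasible set.

**Corollary 3.9** Let $\Omega=\mathbb R^n$, let $A$ have full row rank on $T$, and let Assumption 3.2(c) and (d) hold. The conclusions of Theorem 3.8 hold for rule (S) in each of the following cases.

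(a) $f$ is bounded below on $\mathbb R^n$ and satisfies $|\nabla^2f|\le L_0+L_1|\nabla f|$ there, with $L_0>0$ and $L_1\ge0$. Moreover, $\kappa$ and the second derivatives of $c$ are bounded on $T$.

(b) $R<\infty$, $f$ is bounded below on the feasible set, and $G\le\omega(|f|)$ on $T$ with $\omega$ as in (G1). Moreover, second derivatives are bounded on each subset of $T$ on which $|f|$ is bounded.

*Proof.* (a) We use a known gradient bound (cf. Li *et al.*, 2023), whose proof is short. Let $N=|g(x)|>0$ and $\ell=L_0+2L_1N$. Along the ray from $x$ in the direction $-g(x)$, we have $|\nabla^2f|\le\ell$ for as long as $|g|\le2N$, and hence for a distance at least $N/\ell$. Thus $F(x)\ge N^2/(2\ell)$, which gives

$$|g|\le\sqrt{2L_0F}+4L_1F.$$

Assumption 3.2(a) follows, and $G\le C(1+h)(1+F)$ on $T$.

(b) It suffices to show that $f$ is bounded below on $T$, since then $G\le\omega(F+|f_{\rm low}|)$. For $x\in T$, solve $z'=-A^+(z)c(z)$ with $z(0)=x$. Then $c(z(s))=e^{-s}c(x)$ and $\frac{d}{ds}f(z)=y^{\mathrm T}c$. The map $\Lambda(a)=\int_0^adu/\omega(|u|)$ is an increasing bijection of $\mathbb R$, and

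$$\Bigl|\frac d{ds}\Lambda(f(z(s)))\Bigr|\le Re^{-s}.$$

So $f$, and hence $\kappa$, is bounded along the solution, and $|z'|=O(e^{-s})$. The solution therefore stays in a compact subset of $T$, exists for all $s\ge0$, and converges to a feasible point $z_\infty$. Finally, $\Lambda(f(x))\ge\Lambda(f(z_\infty))-R$, which is the required lower bound. □

## 4. Sharpness results

In this section $n=2$, $t=1$, $x=(z,w)$, $W_k=I$, and $\|\cdot\|$ is the absolute value. Both constructions have a nonempty feasible set and a coercive objective, so both problems have solutions. We first show that the integral condition in (G1) cannot be weakened.

**Theorem 4.1** Let $\omega:[0,\infty)\to[1,\infty)$ be continuous and nondecreasing, with $\int_0^\infty ds/\omega(s)<\infty$. There is a feasible problem with smooth coercive $f\ge0$ and smooth $c$, having bounded first and second derivatives of $c$, such that

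$$|\nabla c|\ge1,\qquad G\le C(1+h)\,\omega(f)\qquad\text{on }\mathbb R^2,$$

and the following holds. If $x_0$ lies on the axis $w=0$, then every sequence $x_{k+1}=x_k+\alpha_kd_k$, with $d_k$ from (3.1) and arbitrary $\alpha_k$, has $c_k>1$ for all $k$.

*Proof.* The function $q(z)=e^{|z|}/\omega(e^{|z|})$ is integrable. Its convolution $a=q*\operatorname{sech}$ is smooth, even, positive, bounded and integrable, and it satisfies $|a'|\le a$. In particular, $a(z)\ge a(0)e^{-|z|}$.

For $z\ge1$ we have $q\ge q(z)/e$ on $[z-1,z]$. By symmetry, and by continuity on $[-1,1]$, it follows that $q\le Ca$ everywhere. Thus

$$1/a\le Ce^{|z|},\qquad e^{|z|}/a\le C\omega(e^{|z|}). \tag{4.1}$$

Define

$$\Gamma(z)=1+\int_z^\infty a,\qquad m=\frac\Gamma{a^2}+\frac{2\sinh z}a,\qquad N=\frac{\cosh z}a.$$

From (4.1) and $|a'|\le a$ we get

$$|m|+|m'|\le CN,\qquad|N'|\le2N,\qquad N\le C\omega(e^{|z|}).$$

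Now set

$$c=\Gamma(z)+w,\qquad f=C_0+2\cosh z+w^2-\frac{m(z)}{N(z)}\arctan\bigl(N(z)w\bigr).$$

The last term of $f$ and its $z$-derivative are bounded, and its $w$-derivative is at most $CN$ in modulus. Choose $C_0$ so that $f\ge e^{|z|}+w^2$. Since $s\le\omega(s)\int_0^\infty du/\omega(u)$, we have

$$|\nabla f|\le C(f+\omega(f))\le C\omega(f).$$

As $\nabla c=(-a,1)$, the stated properties of $c$ and $G$ follow.

At $(z,0)$ we have $g=(2\sinh z,-m)$. Substitution shows that (3.1) is solved by $d=(\Gamma/a,0)$ and $\lambda+\delta=m$. The iterates therefore remain on the axis, where $c=\Gamma>1$. □

The second result shows that the original method needs a boundedness hypothesis or a change in its update, and that the threshold in Theorem 3.8(iii) is exact. Chamberlain (1979) gave cycling examples for earlier SQP methods. The behaviour here is different, as the iterates escape to infinity.

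**Theorem 4.2** Consider rule (P) with $R=\infty$ and $\tau<1/2$. For any values of the other parameters, there are a feasible problem satisfying (G3), with coercive $f$, and a starting point for which

$$\alpha_k=1\ \text{ for all }k,\qquad f_k\to\infty,\qquad h_k\to\infty.$$

If $\tau=\sigma=0.1$ and $\eta\le10^{-3}$, which includes the values used by Curtis & Nocedal, one may take $f(x)=\frac12|x|^2$.

*Proof.* *The constraint.* Let $H>\rho>1$, to be chosen below, and let $s_j=\rho^j$. Take a smooth function $\Gamma$ that equals $|z|\Gamma_\pm(\log|z|)$ for $\pm z\ge1$, where $\Gamma_\pm$ are smooth with period $\log\rho$. We can prescribe, for all large $j$,

$$\Gamma(s_j)=s_j,\quad\Gamma'(s_j)=\tfrac23,\qquad\Gamma(-s_j/2)=Hs_j,\quad\Gamma'(-s_j/2)=-\frac H{\rho+1/2}.$$

The first three derivatives of $\Gamma$ are bounded.

Let $2m$ be the smaller modulus of the two prescribed slopes. By composing $\Gamma'$ with a smooth cut-off, obtain a function $\xi(z)$ with bounded first and second derivatives, equal to $0$ where $|\Gamma'|\le m$ and to $1$ where $|\Gamma'|\ge2m$. For $N>2\sup|\xi'|/m$, put

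$$c(z,w)=\Gamma(z)+w-\xi(z)\sin(Nw)/N.$$

Where $|\Gamma'|\le m$ we have $\partial_wc=1$, and elsewhere $|\partial_zc|\ge m/2$. So $\kappa$ is bounded, as are the second derivatives of $c$. Each function $c(z,\cdot)$ has a zero.

Our objectives have the form $f=\Theta(z)+w^2/2$. At the prescribed points on the axis, both $g$ and $\nabla c$ are parallel to the axis, so $d=(-\Gamma/\Gamma',0)$. Full steps thus follow the pattern

$$(s_j,0)\ \to\ (-s_j/2,0)\ \to\ (s_{j+1},0).$$

We shall choose $p>0$ and prove the following for $s=s_j$: if $x_k=(s,0)$ and $\pi_k^l\le ps$, then two full steps are accepted and $\pi_{k+2}^l\le p\rho s$. The theorem then follows by induction from a starting index $j$ so large that $ps_j\ge\pi_0^l$ and $(\rho-1)ps_j\ge\varepsilon^l$.

In both cases below, the first step leaves $\pi^l$ unchanged. By (3.5), the bound on $\pi_{k+2}^l$ then follows from

$$(1-\tau)ps+\tau\nu_{k+1}\le p\rho s. \tag{4.2}$$

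*General parameters.* Choose $\rho\in(1,1/\tau-1)$, so that $1-\tau+\tau\rho^2<\rho$. Put $p=1/(2\rho^2)$ and $E=pH+3/(1-\sigma)$. Take a smooth positive $\Theta$ that equals $z^2\Theta_\pm(\log|z|)$ for $\pm z\ge1$, with $\Theta_\pm$ positive, smooth and of period $\log\rho$, such that

$$\Theta(s_j)=Es_j^2,\qquad\Theta(-s_j/2)=s_j^2,\qquad\Theta'(s_j)=\Theta'(-s_j/2)=0$$

for all large $j$. Then $f$ is coercive and (G3) holds.

At $(s,0)$ we have $\chi_k=9s/(8(1-\sigma))\ge s$. Hence $\pi_k^u\ge s$ and $\Delta_k=9s^2/(8(1-\sigma))$. The full step changes $\phi_{\pi_k^l}$ by at most $(1-E+pH)s^2\le-\Delta_k$. It is accepted, and $\pi^l$ is unchanged.

At $(-s/2,0)$, for large $H$,

$$\Delta_{k+1}=\max\Bigl\{\pi_k^lHs,\ \frac{(\rho+1/2)^2s^2}{2(1-\sigma)}\Bigr\}\le pHs^2.$$

The full step changes $\phi_{\pi_{k+1}^u}$ by at most

$$(\rho^2E-1-H+\rho)s^2=(-H/2+O(1))s^2,$$

where the $O(1)$ term is independent of $H$ and $s$. Since $p<1/2$, the step is accepted when $H$ is large. Finally,

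$$\nu_{k+1}/s=(\rho^2E-1)/(H-\rho)\to p\rho^2\qquad\text{as }H\to\infty.$$

So (4.2) holds for a sufficiently large $H$ independent of $j$.

*The quadratic objective.* Take $\Theta(z)=z^2/2$, $\rho=4$, $H=64$ and $p=1/170$.

At $(s,0)$ we have $\chi_k<0$ and $\Delta_k=\frac32s^2+\pi_k^ls\le2s^2$. The full step changes $\phi_{\pi_k^l}$ by at most

$$\bigl(\tfrac{63}{170}-\tfrac38\bigr)s^2=-\tfrac3{680}s^2\le-\eta\Delta_k.$$

It is accepted, and $\pi^l$ is unchanged.

At $(-s/2,0)$ we have $\pi_{k+1}^m=\chi_{k+1}=\frac{35}{256}s$ and $\Delta_{k+1}=11s^2$. The full step changes $\phi_{\pi_{k+1}^m}$ by $-\frac{21}{64}s^2$, so it is accepted. Here $\nu_{k+1}=\frac{21}{160}s$, and (4.2) reads $\frac{0.9}{170}+\frac{2.1}{160}\le\frac4{170}$, which is true. □

## 5. Final remarks

We have replaced the boundedness hypotheses of the flexible penalty method by a growth condition, and shown that this condition is the best possible of its form for methods that search along the SQP direction. The constants in our bounds can be very large, since $V_0$ contains a power of $\pi_{-1}^u/\pi_0^l$ and $S$ is exponential in $V_0$ for linear $\omega$. We make no claim about practical speed.

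We close with an extension to constraints $c(x)\in\mathcal K$, where $\mathcal K$ is nonempty, closed and convex. Redefine $h(x)=\operatorname{dist}(c(x),\mathcal K)$. In the manner of composite-step methods (Omojokun, 1989), choose a normal step $v_k$, put $\ell_k=h_k-\operatorname{dist}(c_k+A_kv_k,\mathcal K)$, and let $d_k$ solve

$$\min_d\ g_k^{\mathrm T}d+\tfrac12d^{\mathrm T}W_kd\quad\text{s.t.}\quad\operatorname{dist}(c_k+A_kd,\mathcal K)\le h_k-\ell_k. \tag{5.1}$$

Replace $h_k$ by $\ell_k$ in the denominator of (3.2) and in $\Delta_k$, and omit the multiplier update.

**Proposition 5.1** Suppose that Assumption 3.2(a) holds and that $\mu I\preceq W_k\preceq MI$. Suppose that $\ell_k\ge\theta h_k$ and $|v_k|\le\kappa_kh_k$, for a constant $\theta\in(0,1]$ and numbers $\kappa_k\ge0$. If (G1) holds with $G_k=\kappa_k|g_k|+\kappa_k^2(1+h_k)$, then rule (S) yields

$$\sum_k\bigl(|d_k|^2+h_k\bigr)<\infty.$$

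For $\zeta\in(0,1]$, at most $C\zeta^{-2}$ iterations have $|d_k|>\zeta$ or $h_k>\zeta^2$.

*Proof.* Comparing $d_k$ with the feasible point $v_k$ of (5.1) gives

$$\chi_k\le\frac{MG_k}{(1-\sigma)\theta},\qquad\Delta_k\ge\tfrac12\mu|d_k|^2+\sigma\theta\pi_k^mh_k.$$

The second inequality also holds when $h_k=0$, since then $v_k=0$. These bounds replace Lemma 3.3 and imply (3.14).

The distance function is convex and $1$-Lipschitz, so (3.15) holds with $h_k-\alpha\ell_k$ in place of $(1-\alpha)h_k$. The same estimate with a local constant shows that each line search terminates. Lemmas 3.4 and 3.5 now apply as written. The proof of Lemma 3.7 applies with $\theta R$ in place of $R$ in $\hat\alpha_k$ and (3.16). □

When $\ell_k=h_k$ and $\mathcal K$ describes equalities and inequalities, (5.1) is the usual SQP subproblem. When $\mathcal K=\{0\}$, the distance from $g_k$ to the range of $A_k^{\mathrm T}$ is at most $M|d_k|$, whatever the rank of $A_k$.

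In the latter case, take the Euclidean norm and suppose, as in Zuo *et al.* (2026), that $|A^{\mathrm T}c|\ge s|c|$ and $|A|\le l$ on $T$, with $0<s\le l$. Let $v_k$ be the Cauchy step, which minimizes $|c_k+A_kv|$ along $-A_k^{\mathrm T}c_k$. It satisfies the hypotheses with $\kappa_k=1/s$ and $\theta=1-(1-s^2/l^2)^{1/2}$. If the second derivatives of $c$ are bounded on $T$, Proposition 5.1 therefore covers all the objectives of Corollary 3.9(a) under this weaker regularity condition, and the algorithm needs none of the constants.
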